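# Data Assimilated Sparse DEIM: Exact Sensor Counts for a Contracting Kernel ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data assimilated sparse DEIM (DAS-DEIM) estimates the state of a dynamical system from fewer point sensors than basis modes by integrating a small kernel ODE. Its original convergence theorem does not say how many sensors are needed, and its hypothesis, read as stated, is never satisfied. For Lipschitz systems, we replace this hypothesis by contraction of the kernel ODE and give an exact variational formula for the least number of sensors that achieves it. For $C^1$ systems that leave the span of the modes invariant, contraction on this span is necessary and sufficient for an exponential rate to persist under all constant forcings and skew-symmetric linear perturbations. We turn any feasible point of the formula into a sensor placement, with explicit bounds on the effects of noise and truncation. A quadratic bound on the growth of perturbations gives a sensor count valid for every basis. This count is optimal within a factor of 8 for the worst basis and, under a limiting-spectrum assumption, asymptotically exact for random bases. Finally, for the class of bounded $\ell$-Lipschitz perturbations of a symmetric dissipative operator, with exact data, a weighted kernel ODE converges on the whole class whenever any estimator does.

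## 1. Introduction

The discrete empirical interpolation method (DEIM) reconstructs a state from point measurements as a combination of prescribed modes [3, 4]. When there are fewer sensors than modes, the measurements determine the coefficients only up to a kernel vector. Farazmand [1] proposed to recover this vector from a time series of measurements by solving a kernel ODE. The resulting method is called DAS-DEIM.

The convergence theorem for DAS-DEIM [1, Theorem 4] assumes exact data, an attractor contained in the span of the modes, and a negative one-sided Lipschitz constant for a projected vector field. That paper leaves two problems open: to find necessary and sufficient conditions for convergence, and to place the sensors so that convergence is guaranteed. In fact, the last hypothesis cannot hold as stated (section 2.2). It has a natural repair, which we call contraction of the kernel ODE, but the repair does not tell us whether few sensors can achieve it.

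We prove the following results for Lipschitz vector fields.

1. **Convergence criterion.** Contraction gives exponential convergence, up to noise and truncation errors (Theorem 1). For $C^1$ fields that leave the span of the modes invariant, contraction on that span is also necessary, if the rate is to survive every constant forcing and skew-symmetric linear perturbation (Theorem 2).
2. **Exact sensor count and placement.** For every field and every basis, the least number of sensors that gives contraction equals the infimum of a trace functional. Algorithm 1 turns any feasible point into a placement, with a guaranteed rate and a bounded amplification of noise. This is our main result (Theorem 3).
3. **A sharp count for all bases.** If a symmetric matrix $H$ bounds the growth of perturbations, an explicit number $\lfloor D(H)\rfloor$ of sensors suffices for every basis. For some basis, every estimator that handles all fields with this bound needs more than $D(H)/8$. For large random bases and matrices with a limiting spectrum, it needs $(1-o(1))D(H)$ (Theorems 4 and 5).
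4. **An optimal kernel ODE.** For a class of semilinear systems with exact data, a weighted kernel ODE needs exactly as many sensors as the best possible estimator (Theorem 6). For Fourier modes in two or three dimensions, this number stays bounded as modes are added, whereas the number needed by DAS-DEIM diverges (Corollary 2).

### 1.1. Related work

The kernel ODE is a form of drive–response synchronization [6], known in data assimilation as direct insertion [7]. Convergence results for insertion and nudging usually assume that the observations resolve the state finely enough; see [8] and, recently, [9]. The follow-up [2] to [1] replaces the kernel ODE by a recurrent neural network, partly because convergence is not guaranteed. When the basis is the identity matrix, our placement problem is close to pinning control, where the eigenvalues of a principal submatrix decide synchronization [11].

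The linear algebra of selecting rows is well developed. The barrier method of Batson, Spielman and Srivastava [12] and the method of interlacing polynomials give spectral guarantees for principal submatrices [13], column selection [14], experimental design [15] and sampling recovery [16]. The closest result to our Lemma 1 is Lemma 4.1 of [17], which rounds a fractional sum of rank-one matrices under a trace constraint while preserving positive definiteness. We do not claim this rounding principle. The matrix inequality behind our Corollary 1 also follows from the barrier argument of [12]. Our proof of Lemma 1 is a coordinate-wise argument in the spirit of pipage rounding [18]. It uses each row at most once and needs a single pass.

What we add to this literature is the exact count for nonlinear dynamics, a placement that controls the rate and the noise amplification together, and the matching lower bounds. Other borrowed ideas are credited where they are used.

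### 1.2. Outline

Section 2 fixes the notation and examines the earlier convergence condition. Section 3 treats a given set of sensors. Section 4 contains the placement algorithm and the main theorem, and section 5 the lower bounds. Section 6 treats semilinear systems. We conclude in section 7.

## 2. Preliminaries and set-up

### 2.1. The kernel ODE

Consider $\dot u=f(u)$ in $\mathbb R^N$, where $f$ has Lipschitz constant $L_f$. The trajectory to be estimated lies in a nonempty set $\mathcal A$, such as an attractor. Norms are Euclidean or spectral unless indicated otherwise, and $\prec$ is the positive definite order.

The basis matrix $\Phi\in\mathbb R^{N\times m}$ has orthonormal columns and range $V$. We write its rows as $\psi_1^\top,\dots,\psi_N^\top$, so that
$$\sum_{i=1}^N\psi_i\psi_i^\top=I,\qquad \|\psi_i\|\le1 .$$
A sensor set $J\subset\{1,\dots,N\}$ determines the following objects.

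| Symbol | Meaning |
|---|---|
| $S$ | selection matrix of $J$ |
| $C=S^\top\Phi$ | matrix with rows $\psi_i^\top$, $i\in J$ |
| $\mathcal N_J$ | null space of $C$ |
| $Z$ | matrix whose columns are an orthonormal basis of $\mathcal N_J$ |
| $y=S^\top u+\varepsilon$ | observations, with continuous noise $\varepsilon(t)$ |

We use the identities $C^+C+ZZ^\top=I$ and $Z^\top C^+=0$, which need no rank assumption. The DAS-DEIM estimate of [1] is
$$\tilde u=\Phi C^+y+\Phi Z\xi,\qquad \dot\xi=Z^\top\Phi^\top f(\tilde u),\tag{2.1}$$
with an arbitrary initial guess $\xi(0)$. The truncation error is $\mathcal E(t)=\|u(t)-\Phi\Phi^\top u(t)\|$.

### 2.2. The earlier convergence condition

Let $P=\Phi ZZ^\top\Phi^\top$. The hypothesis of [1, Theorem 4] is that
$$\rho_g=\sup_{v\ne u}\frac{\langle v-u,\,P[f(v)-f(u)]\rangle}{\|v-u\|^2}$$
is negative. Since $P$ is a symmetric matrix of rank $m-n<N$, where $n\ge1$ is the number of sensors, we can choose $0\neq v-u\in\ker P$. The quotient then vanishes, so $\rho_g\ge0$ for every $f$.

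The proof in [1] only uses differences in the range of $P$, and it remains valid with the following constant. For $c\in\mathbb R^m$, put
$$\Delta_u(c)=\Phi^\top[f(u+\Phi c)-f(u)].$$

**Definition 1 (Kernel constant).** The kernel constant of $J$ is
$$\rho_J=\sup\left\{\frac{\langle z,\Delta_u(z)\rangle}{\|z\|^2}:\ u\in\mathcal A,\ 0\ne z\in\mathcal N_J\right\},$$
with $\rho_J=-\infty$ if $\mathcal N_J=\{0\}$. The kernel ODE is *contracting* if $\rho_J<0$.

Clearly $\rho_J\le\rho_g$.

## 3. Convergence for a given sensor set

We first extend the energy estimate of [1] to noisy data and to trajectories outside $V$. Let
$$u^*=\Phi C^+y+Pu,\qquad \eta(t)=\|u^*(t)-u(t)\|.$$
Thus $u^*$ is the reconstruction with the optimal kernel vector.

**Theorem 1 (DAS-DEIM error).** Let $u(t)\in\mathcal A$ for $t\ge0$, and set $z=Z\xi-ZZ^\top\Phi^\top u$. Then $\|\tilde u-u\|^2=\eta^2+\|z\|^2$, and
$$\|z(t)\|\le e^{\rho_Jt}\|z(0)\|+L_f\int_0^te^{\rho_J(t-s)}\eta(s)\,ds,\tag{3.1}$$
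$$\eta\le(1+\|C^+\|)\,\mathcal E+\|C^+\|\,\|\varepsilon\|.\tag{3.2}$$
(If $\mathcal N_J=\{0\}$, then $z\equiv0$.) In particular, for exact data and $\mathcal A\subset V$, the error at time $t$ is at most $e^{\rho_Jt}$ times the initial error.

*Proof.* We have $\tilde u-u^*=\Phi z$, which lies in the range of $P$, and $P(u^*-u)=0$. This gives the first identity.

With $r=u-\Phi\Phi^\top u$, the data are $y=C\Phi^\top u+S^\top r+\varepsilon$. Hence $u^*-u=\Phi C^+(S^\top r+\varepsilon)-r$, which gives (3.2).

By (2.1),
$$\dot z=ZZ^\top\Delta_u(z)+ZZ^\top\Phi^\top[f(\tilde u)-f(u+\Phi z)].$$
Since $\tilde u-(u+\Phi z)=u^*-u$, we obtain
$$\tfrac12\tfrac{d}{dt}\|z\|^2\le\rho_J\|z\|^2+L_f\,\eta\,\|z\|.$$
Grönwall's inequality gives (3.1). ∎

We next show in what sense contraction is necessary. For a skew-symmetric $W\in\mathbb R^{m\times m}$ and a vector $\zeta\in\mathbb R^m$, let
$$f_{W,\zeta}(u)=f(u)+\Phi(W\Phi^\top u+\zeta).$$
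This adds an energy-conserving linear term and a constant forcing. Both are known to the estimator. We write $F(c)=\Phi^\top f(\Phi c)$.

**Theorem 2 (Necessary and sufficient condition).** Assume that $f$ is $C^1$, that $f(V)\subset V$, that $\mathcal A=V$, and that the data are exact.

(a) Let $\gamma>0$. Then $\rho_J\le-\gamma$ if and only if the following holds. For all $W,\zeta$ and every solution of $\dot u=f_{W,\zeta}(u)$ in $V$, there is a constant $K$ such that DAS-DEIM satisfies
$$\|\tilde u(t)-u(t)\|\le Ke^{-\gamma t}\|\tilde u(0)-u(0)\|\tag{3.3}$$
for all $t\ge0$ and all initial guesses.

(b) Suppose that $\rho_J>0$ and that $\langle c,F(c)\rangle\le a_0-a\|c\|^2$ for some $a,a_0>0$ and all $c$. Then some $f_{W,\zeta}$ has two distinct equilibria in $V$ with the same observations. No estimator converges to both.

*Proof.* We use the following fact. If $z\neq0$ and $h\perp z$, then
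$$W=\frac{zh^\top-hz^\top}{\|z\|^2}\quad\text{is skew-symmetric and}\quad Wz=-h.\tag{3.4}$$

(a) All the fields $f_{W,\zeta}$ have the same kernel constant. So $\rho_J\le-\gamma$ implies (3.3) with $K=1$, by Theorem 1.

Conversely, suppose that $\rho_J>-\gamma$. We have
$$\langle z,F(c+z)-F(c)\rangle=\int_0^1z^\top F'(c+sz)z\,ds.$$
Hence there are a point $c_0$ and a unit vector $z_0\in\mathcal N_J$ with $r:=z_0^\top F'(c_0)z_0>-\gamma$. By (3.4), we can choose $W$ such that $(F'(c_0)+W)z_0=rz_0$. Let $\zeta=-F(c_0)-Wc_0$, so that $u\equiv\Phi c_0$ is a solution. The error then obeys the autonomous equation
$$\dot z=ZZ^\top[F(c_0+z)-F(c_0)+Wz],$$
whose linearization at $0$ has the solution $e^{rt}z_0$. Apply (3.3) with $z(0)=sz_0$, divide by $s$, and let $s\downarrow0$. We get $e^{rt}\le Ke^{-\gamma t}$ for all $t\ge0$, which is false.

(b) Choose $c_0$ and $z\in\mathcal N_J$ with $\langle z,F(c_0+z)-F(c_0)\rangle>0$. Dissipativity and the linear growth of $F$ give
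$$s\langle z,F(c_0+sz)\rangle\le-as^2\|z\|^2+O(s)\qquad(s\to\infty).$$
By the intermediate value theorem, after multiplying $z$ by some $s>1$, the vector $h=F(c_0+z)-F(c_0)$ is orthogonal to $z$. Take $W$ from (3.4) and $\zeta=-F(c_0)-Wc_0$. Then $\Phi c_0$ and $\Phi(c_0+z)$ are both equilibria, and their observations agree because $Cz=0$. ∎

**Remark 1.** For one fixed field, convergence can occur without contraction. In the Lorenz63 example of [1], where $u_2$ is observed, the errors satisfy $\dot e_1=-10e_1$ and $\dot e_3=u_2e_1-\frac83e_3$. They decay along every bounded trajectory, although $\rho_J>0$ as soon as $u_2^2>320/3$ somewhere on $\mathcal A$. The perturbations in Theorem 2 therefore cannot be omitted.

## 4. Sensor placement

For $\gamma\ge0$, let
$$n_\gamma=\min\{|J|:\rho_J<-\gamma\}.$$
Thus $n_0$ is the least number of sensors that makes the kernel ODE contracting. We will express $n_\gamma$ through the following objects.

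**Definition 2 (Growth matrix and certificate).** A symmetric matrix $H\in\mathbb R^{m\times m}$ is a *growth matrix* for $f$ if
$$\langle c,\Delta_u(c)\rangle\le c^\top Hc\qquad\text{for all }u\in\mathcal A,\ c\in\mathbb R^m.$$
For $w\in[0,\infty)^N$, let $B(w)=\sum_iw_i\psi_i\psi_i^\top$. The pair $(H,w)$ is a *$\gamma$-certificate* if $H$ is a growth matrix and $B(w)\succ H+\gamma I$. Its *cost* is
$$\tau_\gamma(H,w)=\operatorname{tr}\!\left[B(w)\big(B(w)-H-\gamma I\big)^{-1}\right].$$

For example, let $f(u)=-Lu+g(u)$, where $L$ is symmetric and $g$ has one-sided Lipschitz constant $\ell$. Then $H=\ell I-\Phi^\top L\Phi$ is a growth matrix. The weights $w$ may be spread over the whole grid.

We need two lemmas. The first concentrates the weights on a few points. Fix a symmetric matrix $M$ and a number $\beta>0$, and set $A(w)=B(w)-M$. We call $w\in[0,\beta]^N$ *feasible* if $A(w)\succ0$, and for feasible $w$ we define
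$$\Psi(w)=\sum_{i=1}^N\frac{w_i}{\beta}\left[1+(\beta-w_i)\,\psi_i^\top A(w)^{-1}\psi_i\right].\tag{4.1}$$

**Lemma 1 (Rounding).** Let $w$ be feasible and $0<w_j<\beta$. If replacing $w_j$ by $\beta$ increases $\Psi$, then replacing $w_j$ by $0$ preserves feasibility and decreases $\Psi$. Consequently, one pass through the entries produces a set $T$ with
$$M\prec\beta\sum_{i\in T}\psi_i\psi_i^\top,\qquad |T|\le\operatorname{tr}[B(w)A(w)^{-1}]+\frac{\|w\|_1}{\beta}.\tag{4.2}$$

*Proof.* The function $p(w)=\det A(w)$ is affine in each entry of $w$. Let $w^i$ denote $w$ with its $i$th entry replaced by $\beta$. By the matrix determinant lemma, the bracket in (4.1) equals $p(w^i)/p(w)$. Therefore
$$\Psi=\frac qp,\qquad q(w)=\frac1\beta\sum_iw_i\,p(w^i).$$
Since $p(w^i)$ does not depend on $w_i$, the function $q$ is also affine in each entry.

Now let the $j$th entry $t$ vary in $[0,\beta]$, starting from its current value $t_1$. We have
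$$p(t)=p(t_1)\left[1+(t-t_1)\,\psi_j^\top A(t_1)^{-1}\psi_j\right].$$
So $p$ is nondecreasing, and $t$ is feasible exactly when $p(t)>0$. In particular, $t=\beta$ is feasible. As a ratio of affine functions, $\Psi$ is constant or strictly monotone on the feasible interval. If $\Psi(\beta)>\Psi(t_1)$, it is strictly increasing there.

Suppose, in this case, that $p(t_0)=0$ for some $t_0\in[0,t_1)$. Since $\Psi\ge0$ on the feasible interval, we have $q(t_0)\ge0$ by continuity. Then
$$\Psi(t)=\text{const}+\frac{q(t_0)}{p(t)}$$
is nonincreasing for $t>t_0$, a contradiction. Hence $t=0$ is feasible, and $\Psi(0)<\Psi(t_1)$.

One pass therefore leads to a feasible vector $\beta\mathbf 1_T$ without increasing $\Psi$. By (4.1), $\Psi(\beta\mathbf 1_T)=|T|$, while the initial value of $\Psi$ is at most the bound in (4.2). ∎

The rows in $T$ may be almost linearly dependent, which would make $\|C^+\|$ large in (3.2). The second lemma removes this difficulty by a volume argument of the kind used for rank-revealing factorizations [19].

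**Lemma 2 (Pruning).** Let $|T|\le n$ and $\sigma>0$. Start from $J=\emptyset$ and apply the following moves until neither is possible:

- add an index $i\in T\setminus J$ if $\psi_i$ is at distance more than $\sigma$ from the span of the rows in $J$;
- remove an index $i\in J$ if $\psi_i$ is at distance less than $\sigma/2$ from the span of the other rows in $J$.

The process stops after at most $2n\log_2\max\{1,\sqrt2/\sigma\}$ moves. The final set satisfies
$$\|C^+\|\le\frac{2\sqrt n}{\sigma},\qquad |\psi_i^\top z|\le\sigma\|z\|\quad\text{for all }i\in T,\ z\in\mathcal N_J.$$

*Proof.* The rows in $J$ remain linearly independent. Each move multiplies the quantity
$$\det(CC^\top)^{1/2}\,(\sqrt2/\sigma)^{|J|}$$
by more than $\sqrt2$. This quantity starts at $1$. By Hadamard's inequality, it never exceeds $\max\{1,\sqrt2/\sigma\}^n$. This bounds the number of moves.

At termination, the projection of each $\psi_i$, $i\in T$, onto $\mathcal N_J$ has norm at most $\sigma$. The diagonal entries of $(CC^\top)^{-1}$ are the inverse squared distances of each row from the span of the others. Hence $\|C^+\|^2\le\operatorname{tr}(CC^\top)^{-1}\le4n/\sigma^2$. ∎

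The two lemmas give the following procedure.

> **Algorithm 1.** Sensor placement for DAS-DEIM.
>
> **Inputs:** a basis matrix $\Phi$; numbers $0<\delta<\gamma$; a $\gamma$-certificate $(H,w)$ with $w\ne0$ and cost $\tau$; an integer $n\ge1$ with $n+1>\tau$.
>
> 1. Set $M=H+\gamma I$ and $\beta=\|w\|_\infty+\|w\|_1/(n+1-\tau)$.
> 2. For each $j$ with $0<w_j<\beta$ in turn, replace $w_j$ by $\beta$ if this does not increase $\Psi$, and by $0$ otherwise.
> 3. Prune $T=\{i:w_i=\beta\}$ as in Lemma 2, with $\sigma=\sqrt{\delta/(n\beta)}$.
>
> **Output:** the sensor set $J$.

Step 2 takes $O(Nm^2)$ arithmetic operations, the same order as a pivoted QR factorization of $\Phi^\top$. Indeed, both $A(w)^{-1}$ and $\sum_iw_i(1-w_i/\beta)\psi_i\psi_i^\top$ change by rank-one updates, and $\Psi$ is the trace of their product plus $\|w\|_1/\beta$.

We can now state the main result.

**Theorem 3 (Least number of sensors and convergence of DAS-DEIM).** Let $f$ be Lipschitz, let $\mathcal A$ be nonempty, and let $\Phi$ be any matrix with orthonormal columns.

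(a) For every $\gamma\ge0$,
$$n_\gamma=\inf\{\tau_\gamma(H,w):\ (H,w)\text{ is a }\gamma\text{-certificate}\}.\tag{4.3}$$

(b) Algorithm 1 returns a set $J$ of at most $n$ sensors such that
$$\rho_J<-(\gamma-\delta),\qquad\|C^+\|\le\Gamma:=2n\sqrt{\beta/\delta}.$$
With these sensors, for every trajectory in $\mathcal A$ and every initial guess,
$$\|\tilde u(t)-u(t)\|\le e^{-(\gamma-\delta)t}\|\tilde u(0)-u(0)\|+\Big(1+\frac{L_f}{\gamma-\delta}\Big)\sup_{0\le s\le t}\Big[(1+\Gamma)\mathcal E(s)+\Gamma\|\varepsilon(s)\|\Big].\tag{4.4}$$

*Proof.* (a) Let $(H,w)$ be a $\gamma$-certificate. Apply Lemma 1 with $M=H+\gamma I$ and any $\beta>\|w\|_\infty$. By (4.2), $H+\gamma I$ is negative definite on $\mathcal N_T$, so $\rho_T<-\gamma$. Thus $n_\gamma\le\tau_\gamma(H,w)+\|w\|_1/\beta$. Letting $\beta\to\infty$ gives $n_\gamma\le\tau_\gamma(H,w)$.

For the reverse inequality we use a nonlinear form of Finsler's lemma. Take $J$ with $|J|=n_\gamma$, and $\epsilon>0$ such that $\rho_J\le-\gamma-2\epsilon$. Decompose $c=z+x$, where $z\in\mathcal N_J$ and $x=C^+Cc$. For $u\in\mathcal A$,
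$$\begin{aligned}
\langle c,\Delta_u(c)\rangle&=\langle z,\Delta_u(z)\rangle+\langle z,\Delta_u(c)-\Delta_u(z)\rangle+\langle x,\Delta_u(c)\rangle\\
&\le-(\gamma+2\epsilon)\|z\|^2+2L_f\|z\|\|x\|+L_f\|x\|^2\\
&\le-(\gamma+\epsilon)\|c\|^2+\big(\gamma+\epsilon+L_f+L_f^2/\epsilon\big)\|x\|^2 .
\end{aligned}$$
Since $\|x\|\le\|C^+\|\|Cc\|$, the matrix $H=s_0C^\top C-(\gamma+\epsilon)I$ is a growth matrix for some $s_0\ge0$. For $s>s_0$, let $w=s\mathbf 1_J$. Then
$$B(w)-H-\gamma I=(s-s_0)C^\top C+\epsilon I\succ0,$$
so $(H,w)$ is a $\gamma$-certificate. In terms of the nonzero singular values $\sigma_j$ of $C$, its cost is
$$\sum_j\frac{s\sigma_j^2}{(s-s_0)\sigma_j^2+\epsilon}\le\frac{s}{s-s_0}\,|J| .$$
Letting $s\to\infty$ proves (4.3).

(b) The choice of $\beta$ gives $\|w\|_1/\beta<n+1-\tau$, so $|T|\le n$ by (4.2). Lemma 2 gives $\|C^+\|\le2\sqrt n/\sigma=\Gamma$. For $0\ne z\in\mathcal N_J$, the two lemmas together yield
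$$z^\top(H+\gamma I)z<\beta\sum_{i\in T}(\psi_i^\top z)^2\le\beta n\sigma^2\|z\|^2=\delta\|z\|^2 .$$
Hence $\rho_J<-(\gamma-\delta)$. Finally, (4.4) follows from Theorem 1, using $\|\tilde u-u\|\le\eta+\|z\|$ and $\|z(0)\|\le\|\tilde u(0)-u(0)\|$. ∎

Under the assumptions of Theorem 2, formula (4.3) with $\gamma=0$ is therefore the exact number of sensors that DAS-DEIM needs to converge, at a common exponential rate, for all the fields $f_{W,\zeta}$.

We do not claim that the infimum in (4.3) can be computed efficiently. However, constant weights already give an explicit bound. For a symmetric matrix $H$ with eigenvalues $\mu_1\ge\dots\ge\mu_m$ and $\mu_1>0$, define
$$D(H)=\inf_{b>\mu_1}\sum_{j=1}^m\frac{b}{b-\mu_j},\qquad n(H,\Phi)=\min\{|J|:\ H\text{ is negative definite on }\mathcal N_J\}.$$

**Corollary 1 (A count valid for every basis).** If $H$ is a growth matrix with $\mu_1>0$, then
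$$n_0\le n(H,\Phi)\le\lfloor D(H)\rfloor .$$
Algorithm 1, with constant weights and sufficiently small $\gamma$, finds at most $\lfloor D(H)\rfloor$ sensors for which (4.4) holds.

*Proof.* The first inequality is immediate. Choose $b>\mu_1$ such that $\sum_jb/(b-\mu_j)<\lfloor D(H)\rfloor+1$, and set $w_i=b$ for all $i$. Then $B(w)=bI$. By continuity, $(H,w)$ is a $\gamma$-certificate of cost less than $\lfloor D(H)\rfloor+1$ for small $\gamma>0$. Now apply Theorem 3(b), whose proof also shows that $H$ is negative definite on $\mathcal N_J$. ∎

**Remark 2.** The sum defining $D(H)$ is convex in $1/b$. At $1/b=0$, its value is $m$ and its slope is $\operatorname{tr}H$. Hence $D(H)<m$ exactly when $\operatorname{tr}H<0$. In that case, fewer sensors than modes suffice for every basis.

**Remark 3.** The pivoted QR placement used in [1] has no such guarantee. Let $N=m+1$, and let the columns of $\Phi$ be $e_1,\dots,e_{m-1},(e_m+e_{m+1})/\sqrt2$. Take $f(u)=\Phi H\Phi^\top u$ with $H=\operatorname{diag}(-6m,\dots,-6m,1)$. The choice $b=3$ shows that $D(H)<2$, so Algorithm 1 needs one sensor. Pivoted QR selects the points $1,\dots,m-1$ first. It leaves the unstable mode unobserved for every $n<m$.

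## 5. Sharpness of the sensor count

The number $n(H,\Phi)$ is a lower bound for all estimators, and not only for DAS-DEIM. Indeed, if $|J|<n(H,\Phi)$, there is a unit vector $z\in\mathcal N_J$ with $r=z^\top Hz\ge0$. By (3.4), there is a skew-symmetric $W$ with $(H+W)z=rz$. The field $\Phi(H+W)\Phi^\top u$ has growth matrix $H$, and its solutions $0$ and $e^{rt}\Phi z$ produce the same data.

Thus $n(H,\Phi)$ is the least number of sensors with which any estimator converges, from exact data, for all trajectories in $V$ of all fields with growth matrix $H$. We now compare it with $D(H)$.

### 5.1. The worst basis

**Definition 3 (Spread basis).** The basis $\Phi$ is *$\kappa$-spread* if, for every $n\ge1$ and every $a\in\mathbb R^N$ with at most $n$ nonzero entries, the vector $v=\Phi^\top a$ satisfies
$$v_1^2+\dots+v_r^2\ge\frac{\kappa r}{n}\,v_1^2,\qquad r=1,\dots,m.$$

The rank argument in part (b) of the next lemma comes from lower bounds for quadrature [20].

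**Lemma 3.** (a) If $N$ is a power of two, the first $m$ Walsh vectors, in dyadic order, are $\frac12$-spread.

(b) On the periodic grid $\{0,\dots,N_1-1\}^d$ with $N_1$ odd, the first $m$ real Fourier modes, ordered by the length of the frequency, are $(3\sqrt d)^{-d}$-spread.

*Proof.* In both cases $v_1^2=(\sum_ia_i)^2/N$.

(a) Let $2^s\le r<2^{s+1}$. The first $2^s$ Walsh vectors span the vectors that are constant on each of $2^s$ equal blocks. At most $n$ blocks meet the support of $a$. By the Cauchy–Schwarz inequality,
$$\sum_{j\le2^s}v_j^2=\frac{2^s}{N}\sum_{\text{blocks}}\Big(\sum_{i\in\text{block}}a_i\Big)^2\ge\frac{2^s}{n}v_1^2\ge\frac{r}{2n}v_1^2 .$$

(b) Let $R\le(N_1-1)/2$ be the largest integer such that all modes with frequency $\|k\|_\infty\le R$ are among the first $r$. Then each of the first $r$ modes has $\|k\|\le\sqrt d(R+1)$, and so $r\le(3\sqrt d)^d(R+1)^d$.

Put $\hat a(k)=\sum_xa_xe^{2\pi\mathrm i\,k\cdot x/N_1}$. The Hermitian matrix $X=(\hat a(k-k'))$, indexed by $k,k'\in\{0,\dots,R\}^d$, has rank at most $n$. Therefore
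$$(R+1)^{2d}\,\hat a(0)^2=(\operatorname{tr}X)^2\le n\|X\|_F^2\le n(R+1)^d\sum_{\|k\|_\infty\le R}|\hat a(k)|^2 .$$
The last sum is at most $N\sum_{j\le r}v_j^2$, and $\hat a(0)^2=Nv_1^2$. The claim follows. ∎

**Lemma 4.** Let $H=\operatorname{diag}(\mu_1,\dots,\mu_m)$ with $\mu_1\ge\dots\ge\mu_m$ and $\mu_1>0$. Put
$$\theta_j=\frac{\mu_1}{\max\{\mu_1,-\mu_j\}},\qquad\Theta=\sum_{j=1}^m\theta_j.$$
If $\Phi$ is $\kappa$-spread, then
$$\frac\kappa2\,\Theta<n(H,\Phi)\le D(H)\le2\Theta .$$

*Proof.* We may scale $H$ so that $\mu_1=1$. The choice $b=2$ gives $D(H)\le2\Theta$. The middle inequality is Corollary 1, applied to the field $\Phi H\Phi^\top u$.

Suppose that $H$ is negative definite on $\mathcal N_J$, and let $n=|J|\ge1$. Since $\mu_j\ge-1/\theta_j$, we have $c^\top Hc\ge0$ on the compact convex set
$$E=\Big\{c:\ c_1=1,\ \sum_{j\ge2}c_j^2/\theta_j\le1\Big\}.$$
So $E$ is disjoint from $\mathcal N_J$. By strict separation, there is a vector $v\perp\mathcal N_J$ such that
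$$0<\min_{c\in E}\langle v,c\rangle=v_1-\Big(\sum_{j\ge2}\theta_jv_j^2\Big)^{1/2}.$$
Normalize $v_1=1$. Then $\sum_j\theta_jv_j^2<2$.

Since $v$ lies in the row space of $C$, it equals $\Phi^\top a$ for some $a$ supported on $J$. The sequence $\theta_j$ is nonincreasing. Summation by parts, with $\theta_{m+1}=0$, gives
$$2>\sum_{r=1}^m(\theta_r-\theta_{r+1})\sum_{j\le r}v_j^2\ge\frac\kappa n\sum_{r=1}^m(\theta_r-\theta_{r+1})\,r=\frac{\kappa\,\Theta}{n}.$$
This is the lower bound. ∎

**Theorem 4 (Worst basis).** For every symmetric $H$ with $\mu_1>0$ and every power of two $N\ge m$, there is a basis $\Phi\in\mathbb R^{N\times m}$ with $n(H,\Phi)>D(H)/8$.

*Proof.* Write $H=U\operatorname{diag}(\mu_1,\dots,\mu_m)U^\top$ with $U$ orthogonal. Let $\Phi=\Phi_0U^\top$, where $\Phi_0$ is the Walsh basis. Lemmas 3(a) and 4 give $n(H,\Phi)>\Theta/4\ge D(H)/8$. ∎

### 5.2. Random bases

For large random bases, the constant $1$ in Corollary 1 is exact. For a compactly supported probability measure $\nu$, write
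$$G_\nu(b)=\int\frac{d\nu(x)}{b-x},\qquad R_\nu(s)=G_\nu^{-1}(s)-\frac1s ,$$
where the inverse is taken for $s$ near $0$. We use two published facts. In both, $U$ is uniformly distributed on $SO(m)$.

**(F1) Free compression** [21, Lecture 14], [22]. Let $H_m$ be uniformly bounded symmetric $m\times m$ matrices whose empirical spectral distributions converge weakly to $\nu$, and let $n/m\to\alpha\in(0,1)$. The expected empirical spectral distribution of the leading $(m-n)\times(m-n)$ block of $U^\top H_mU$ converges weakly to a compactly supported probability measure $\nu_\alpha$. It satisfies $R_{\nu_\alpha}(s)=R_\nu((1-\alpha)s)$.

**(F2) Concentration** [23, Theorem 5.17]. There is an absolute constant $c_*>0$ such that, for $m\ge3$ and every $\varphi:SO(m)\to\mathbb R$ that is $K$-Lipschitz in the Frobenius norm,
$$\Pr\{\varphi(U)\le\mathbb E\varphi(U)-t\}\le e^{-c_*mt^2/K^2},\qquad t>0.$$

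**Theorem 5 (Random bases).** Let $H_m$ and $\nu$ be as in (F1), and assume that $\lambda_{\max}(H_m)\to\mu_+:=\max\operatorname{supp}\nu>0$. Let $N=N_m\ge m$ satisfy $\log N=o(m)$. Let $\Phi$ be uniformly distributed among the $N\times m$ matrices with orthonormal columns. Then, as $m\to\infty$,
$$\frac{D(H_m)}m\to D_\nu:=\inf_{b>\mu_+}b\,G_\nu(b),\qquad\frac{n(H_m,\Phi)}{m}\to D_\nu\quad\text{in probability}.$$

*Proof.* Note that $0<D_\nu\le1$. Testing each fixed $b>\mu_+$ shows that $\limsup D(H_m)/m\le D_\nu$. Since $n(H_m,\Phi)\le D(H_m)$, it suffices to prove the following: for each $\alpha\in(0,D_\nu)$, with probability tending to one, $H_m$ is not negative definite on $\mathcal N_J$ for any $J$ of size $n=\lfloor\alpha m\rfloor$. Smaller sets are then excluded as well, because their null spaces are larger.

We first show that $\nu_\alpha$ gives positive mass to $(0,\infty)$. Put
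$$G_\alpha=(1-\alpha)G_{\nu_\alpha},\qquad\omega(b)=b-\frac{\alpha}{G_\nu(b)}.$$
Substituting $s=G_\nu(b)/(1-\alpha)$ in (F1) gives, for large $b$,
$$G_\alpha(\omega(b))=G_\nu(b).\tag{5.1}$$
Moreover, $\omega(b)\ge\mu_+(1-\alpha/D_\nu)>0$ for all $b>\mu_+$.

Suppose that $\nu_\alpha$ is supported in $(-\infty,0]$. Then $G_\alpha$ is analytic, positive and decreasing on $(0,\infty)$, and (5.1) extends by analyticity to all $b>\mu_+$. The function $\chi(x)=x+\alpha/G_\alpha(x)$ satisfies $\chi'\ge1$ on $(0,\infty)$, and $\chi(\omega(b))=b$ by (5.1). As $b\downarrow\mu_+$, the value $\omega(b)$ therefore decreases to some $x_0>0$ with $\chi(x_0)=\mu_+$.

Since $\chi'(x_0)\neq0$, the function $G_\alpha\circ\chi^{-1}$ is holomorphic on a disk centered at $\mu_+$ and is real on the real axis. It agrees with $G_\nu$ to the right of $\mu_+$, and hence on the upper half of the disk. By the Stieltjes inversion formula, $\nu$ has no mass near $\mu_+$. This contradicts $\mu_+\in\operatorname{supp}\nu$.

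Now fix $J$ of size $n$. Since $\Phi$ is invariant in law under right multiplication by orthogonal matrices, $\mathcal N_J$ is almost surely of dimension $m-n$ and is uniformly distributed. So the spectrum of $Z^\top H_mZ$ has the same law as that of the block in (F1).

Let $\varphi(U)$ be the sum of the positive eigenvalues of this block, divided by $m$. By (F1) and the previous step,
$$\mathbb E\varphi\to(1-\alpha)\int\max\{x,0\}\,d\nu_\alpha(x)>0 .$$
By the Hoffman–Wielandt inequality, $\varphi$ is Lipschitz with constant $2\|H_m\|/\sqrt m$. Thus (F2) gives $\Pr\{\varphi=0\}\le e^{-cm^2}$ for some $c>0$ and all large $m$. There are at most $N^m=e^{o(m^2)}$ sets $J$, and a union bound completes the proof. ∎

## 6. Semilinear systems

When more is known about $f$ than a growth matrix, a different kernel ODE can need far fewer sensors. Let $\Lambda\in\mathbb R^{m\times m}$ be symmetric positive definite, and let $\ell>0$. We denote by $\mathcal G$ the class of systems
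$$u=\Phi c,\qquad\dot c=F(c)=-\Lambda c+g(c),$$
where $g$ is bounded and $\ell$-Lipschitz. The data are exact throughout this section. An estimator *converges on $\mathcal G$* if its error tends to zero for every system in $\mathcal G$, every solution and every initial guess. It may use full knowledge of $g$.

### 6.1. A weighted kernel ODE

DAS-DEIM minimizes the residual of the differential equation in the Euclidean norm. If we use the norm $\|c\|_\Lambda=(c^\top\Lambda c)^{1/2}$ instead, we obtain
$$\tilde c=(I-ZY)C^+y+Z\xi,\qquad\dot\xi=YF(\tilde c),\qquad Y=(Z^\top\Lambda Z)^{-1}Z^\top\Lambda .\tag{6.1}$$
This ODE has the same dimension as (2.1) and does not involve $\dot y$. Weighted inner products for DEIM appear in [5], and energy-norm estimates for nodal nudging in [8]. The condition in part (b) below is of the distance-to-unobservability type studied in [10].

**Theorem 6 (An optimal kernel ODE).** Let $J$ be a sensor set.

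(a) DAS-DEIM converges on $\mathcal G$ if and only if $\ell I-\Lambda$ is negative definite on $\mathcal N_J$.

(b) Some estimator converges on $\mathcal G$ if and only if $\ell^2I-\Lambda^2$ is negative definite on $\mathcal N_J$. In that case (6.1) converges, and
$$\|\tilde c(t)-c(t)\|_\Lambda\le e^{-(s-\ell)t}\|\tilde c(0)-c(0)\|_\Lambda,\qquad s=\min_{z\in\mathcal N_J,\ \|z\|=1}\|\Lambda z\|>\ell .$$

Consequently, DAS-DEIM needs exactly $n(\ell I-\Lambda,\Phi)$ sensors. The scheme (6.1) needs exactly $n(\ell^2I-\Lambda^2,\Phi)$, and no estimator needs fewer.

*Proof.* If $\mathcal N_J=\{0\}$, both schemes are exact, so assume otherwise. Let $\operatorname{sat}(x)=\max\{-1,\min\{x,1\}\}$.

(a) The matrix $\ell I-\Lambda$ is a growth matrix, so the condition is sufficient by Theorem 1. If it fails, $Z^\top\Lambda Z$ has a unit eigenvector $\xi_0$ with eigenvalue $\lambda\in(0,\ell]$. Put $z=Z\xi_0$ and $g(c)=\lambda\operatorname{sat}(z^\top c)\,z$. For the solution $c\equiv0$, the vector $\xi_0$ is an equilibrium of the kernel ODE, so the error does not decay.

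(b) Suppose that the condition fails. Then $\|\Lambda z\|\le\ell$ for some unit vector $z\in\mathcal N_J$. The system with $g(c)=\operatorname{sat}(z^\top c)\,\Lambda z$ belongs to $\mathcal G$. Its equilibria $0$ and $z$ give the same data, so no estimator converges on $\mathcal G$.

Suppose now that $s>\ell$. Since $(I-ZY)Z=0$, the true state satisfies $c=(I-ZY)C^+y+ZYc$. Hence the error $z=\tilde c-c=Z(\xi-Yc)$ lies in $\mathcal N_J$ and obeys $\dot z=ZY[F(\tilde c)-F(c)]$. For $z\in\mathcal N_J$ we have $z^\top\Lambda ZY=z^\top\Lambda$. Therefore
$$\tfrac12\tfrac d{dt}\|z\|_\Lambda^2\le-\|\Lambda z\|\big(\|\Lambda z\|-\ell\|z\|\big)\le-(s-\ell)\|\Lambda z\|\|z\|\le-(s-\ell)\|z\|_\Lambda^2 .$$
Grönwall's inequality completes the proof. ∎

### 6.2. Reaction–diffusion systems

Let $\Phi$ consist of the Fourier modes of Lemma 3(b), with frequencies $k_j$. Let $\Lambda=\operatorname{diag}(\lambda_j)$, where $\lambda_j=1+\|k_j\|^2$. Then $\mathcal G$ contains the pseudospectral Galerkin discretizations of
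$$\partial_tu=\nabla^2u-u+h(u)$$
on the torus, for every bounded $\ell$-Lipschitz function $h$. Let $m_u=\#\{j\le m:\lambda_j\le\ell\}$ count the modes that need not be damped.

**Corollary 2.** Let $d\in\{1,2,3\}$, $\ell\ge2$ and $m\ge2m_u$. Up to absolute constant factors, the least number of optimally placed sensors needed for convergence on $\mathcal G$ is as follows.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| DAS-DEIM (2.1) | $m_u$ | $m_u\log(m/m_u)$ | $m_u^{2/3}m^{1/3}$ |
| Weighted scheme (6.1), and the best estimator | $m_u$ | $m_u$ | $m_u$ |

*Proof.* Write $\asymp$ for equality up to absolute constant factors. Counting lattice points gives $\lambda_j\asymp j^{2/d}$. Since $\lambda_{m_u}\le\ell<\lambda_{m_u+1}$, we also have $\ell\asymp m_u^{2/d}$. For $H=\ell^pI-\Lambda^p$ with $p\in\{1,2\}$, Lemmas 3(b) and 4 give
$$n(H,\Phi)\asymp\Theta\asymp\sum_{j=1}^m\min\big\{1,(m_u/j)^{2p/d}\big\}.$$
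The case $p=1$ gives the first row of the table. For $p=2$, the exponent $4/d$ exceeds $1$, so the sum is of order $m_u$. Theorem 6 identifies these numbers with the required sensor counts. ∎

The static error bound of [1] suggests using as many modes as possible. Corollary 2 shows a cost of doing so in two and three dimensions. With any fixed number of sensors, however they are placed, DAS-DEIM fails to converge on $\mathcal G$ once $m$ is large enough. The weighted scheme does not have this defect.

## 7. Conclusions

We determined the least number of sensors for which the kernel ODE of DAS-DEIM is contracting, and gave a placement algorithm with guaranteed convergence and stability. Under the assumptions of Theorem 2, contraction is exactly the condition for an exponential rate that persists under forcing and energy-conserving linear perturbations. The explicit count $D(H)$ is sharp in the two senses of section 5. For the semilinear class of section 6, a change of inner product makes the method optimal among all estimators.

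Several questions remain. We have not characterized convergence for a single unperturbed field, where time averaging and non-normal effects can help (Remark 1). Nor have we studied how well the infimum in (4.3) can be approximated in polynomial time. Finally, our results are analytical, and the performance of Algorithm 1 with growth matrices estimated from data remains to be tested.
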